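# The Round Complexity of Distributed M-Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the minimax error of distributed M-estimation depends on the number of communication rounds. There are $m$ machines with $n$ i.i.d. observations each, the problem is $d$-dimensional and well conditioned, and each worker sends $\widetilde O(d)$ bits per round. Suppose the derivative of the loss has Hölder order $s\in[1,2]$. Then the optimal squared error after $R$ rounds is $d/(mn)+e_R$, where $e_0=d/n$ and $e_{r+1}=e_r^{s}\,d/(n+m)$, up to polylogarithmic factors multiplying $d$. The lower bound holds for all protocols, with unlimited computation and unlimited reuse of data. In particular, no fixed number of rounds always attains the centralized rate. When $m$ and $n$ are powers of $d$, we obtain the exact number of rounds required.

## 1 Introduction

An M-estimator for a linear predictor targets

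$$w^*=\arg\min_{w\in\mathbb R^d}F(w),\qquad F(w)=\mathbb E\,\phi(\langle x,w\rangle-y),\tag{1.1}$$

where $\phi$ is a convex loss and the law of $(x,y)$ is unknown. We consider $N=mn$ independent observations, stored in equal parts on $m$ machines. For a well-conditioned problem, pooling them gives squared error of order $d/N$. Several methods reach this error by exchanging $d$-dimensional vectors for about $\log m$ rounds. We ask how many rounds are needed.

Shamir and Srebro (2014) asked how little communication is compatible with optimal statistical accuracy. Arjevani and Shamir (2015) proved multi-round lower bounds under a structural assumption on the algorithm, using instances that do not arise from randomly partitioned data. They left assumption-free multi-round lower bounds as an open problem. We prove such a bound for well-conditioned M-estimation from i.i.d. data, and we match it with an algorithm for every number of rounds.

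Machine 1 is the master and the others are workers. In one round, the master broadcasts a message of any length and each worker replies with a string of $B$ bits. Machines may share randomness, compute without limit, and revisit all their observations in every round. After $R$ rounds the master outputs $\widehat w$.

**Notations** We write $L=\log N$ for the natural logarithm and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $N$ exceeds an absolute constant. For a batch $S$ of observations, $\mathcal L_S$ is the average loss on $S$.

### 1.1 Overview of main results

Define

$$e_0(d)=\frac dn,\qquad e_{r+1}(d)=\frac{d}{n+m}\,e_r(d)^{s}.\tag{1.2}$$

Here $s=1$ means that $\phi'$ is Lipschitz, and $s=2$ means that $\phi''$ is Lipschitz. The master alone achieves error of order $e_0(d)$. We show that $R$ rounds achieve $d/N+e_R(d)$ and no better, up to polylogarithmic factors multiplying $d$. This has three consequences.

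- For $s=1$ and $m\le n$, the contraction factor $d/n$ per round, familiar from methods based on a shifted local objective, is optimal among all protocols.
- For $s=2$, the usual assumption in this literature, that contraction is not optimal. Exponentially fewer rounds suffice.
- For every $s\in[1,2]$, the required number of rounds is unbounded, although the condition number is constant.

| Approach | Lipschitz $\phi'$ | Lipschitz $\phi''$ |
|---|---|---|
| Contraction by $d/n$ per round | $\lceil\kappa\rceil$ | $\lceil\kappa\rceil$ |
| Algorithm 1 | $\lceil\kappa\rceil$ | $\lceil\log_2(1+\kappa/2)\rceil$ |
| Lower bound for all protocols | $\lceil\kappa\rceil$ | $\lceil\log_2(1+\kappa/2)\rceil$ |

Table 1: Rounds needed to reach the centralized error within a factor $d^{o(1)}$, when $m\le n$ are fixed powers of $d$ and $\kappa=\log m/\log(n/d)$.

### 1.2 Related Work

Averaging local estimators takes one round and is optimal when $m$ is small (Zhang et al., 2013b). Shamir et al. (2014) introduced local objectives shifted by a global gradient. Wang et al. (2017) and Jordan et al. (2019) let only the master solve the shifted problem and showed that the estimation error contracts geometrically. From Wang et al. (2017) we use this form of update and its analysis through the gradient of the shifted objective at $w^*$. Estimating a Newton direction by a stochastic linear recursion is due to Agarwal et al. (2017). Bullins et al. (2021) average such estimates to take a Newton step in one round. Our algorithm combines the two devices within a single round.

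Lower bounds on the total number of bits (Zhang et al., 2013a; Braverman et al., 2016) do not restrict protocols that send $\widetilde O(d)$ bits per machine in our setting. The round lower bounds of Woodworth et al. (2021) concern stochastic gradient oracles. For unrestricted protocols, the closest results are the one-round bounds of Arjevani and Shamir (2015) and Salehkaleybar et al. (2021). In both, a local function can be too large to describe in a message. In (1.1) an observation fits in a message, and forwarding observations is useful.

Our hard instance is a chain, as in pointer chasing (Nisan and Wigderson, 1993). Its links are periodic functions of hidden linear forms, a familiar source of hardness in learning (Shamir, 2018). The proof uses the complex hypercontractive inequality of Beckner (1975). It also draws on the use of hypercontractivity in communication complexity (Gavinsky et al., 2007), on extractor and truncation arguments for learning (Garg et al., 2018), and on the composition argument for differential privacy (Dwork et al., 2010).

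## 2 Methodology

Let $w$ be the current estimate. Put

$$g=\nabla F(w),\qquad H=\mathbb E[\phi''(\langle x,w\rangle-y)xx^\top],\qquad \delta^*=-H^{-1}g .$$

Each worker estimates the Newton direction $\delta^*$ by iterating

$$\delta\leftarrow\delta-\tfrac16\big(\nabla\mathcal L_S(w)+\nabla^2\mathcal L_S(w)\,\delta\big)\tag{2.1}$$

with a new batch $S$ at every step. The recursion is linear, so its bias decays geometrically. The average $\bar\delta$ over workers therefore satisfies $g+H\bar\delta\approx0$ at the centralized accuracy.

The master then knows the mean of the linearized gradient at $w+\bar\delta$ without another round, and can use it as a control variate. On a new batch $S$ it computes

$$\arg\min_v\ \mathcal L_S(v)-\big\langle\nabla\mathcal L_S(w)+\nabla^2\mathcal L_S(w)\,\bar\delta,\ v\big\rangle .\tag{2.2}$$

In effect, this batch only has to estimate the Taylor remainder.

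**Algorithm 1: Shifted Newton estimation.**

**Input:** $R\le L$. Set $T=\lceil40L\rceil$, $n_1=\lfloor n/(R+1)\rfloor$ and, if $R\ge1$, $n_2=\lfloor n/(2RT)\rfloor$.

**Initialization:** The master obtains $\widehat w_0$ by minimizing the loss on $n_1$ of its observations.

**For** $r=1,\dots,R$:

- **Master:** Broadcast $w=\widehat w_{r-1}$.
- **Workers:** Starting from $\delta=0$, run $T$ steps of (2.1) on unused batches of size $n_2$. Send $\delta$ and one further unused observation.
- **Master:** Let $S$ consist of the $m-1$ observations received and $n_1$ unused local ones. Obtain $\widehat w_r$ from (2.2).

Every $\widehat w_r$ is projected onto the ball of radius 11, which contains $w^*$. Each transmitted number takes $O(L)$ bits (Appendix A.1). The total work per worker is $O(nd)$.

## 3 Theoretical Results

We state the results here and prove them in the Appendix. Fix $s\in[1,2]$.

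**Assumption 3.1.** *We have $\phi'(z)=\int_0^z\phi''$, where $1\le\phi''\le2$ and $|\phi''(z)-\phi''(z')|\le|z-z'|^{s-1}$ for $z\ne z'$.*

For $s=1$ the last condition is automatic.

**Assumption 3.2.** *Almost surely $\|x\|_\infty\le1$ and $|y|\le1$. For every unit vector $v$, $\mathbb E\langle x,v\rangle^2\ge1/2$ and $\mathbb E\langle x,v\rangle^4\le4$.*

Under these assumptions, $F(w)-F(w^*)$ and $\|w-w^*\|^2$ agree up to constants. Let $\mathcal E_R(\phi)$ be the infimum of those $\epsilon$ for which some $R$-round protocol achieves $\|\widehat w-w^*\|^2\le\epsilon$ with probability at least $2/3$, under every distribution satisfying Assumption 3.2.

**Theorem 3.3.** *Suppose $\phi$ satisfies Assumption 3.1, $m\ge2$, $n\ge3L^6d$ and $B\ge CdL$. Then for every $R\ge0$,*

$$\mathcal E_R(\phi)\le\frac{L^6d}{N}+e_R(L^6d).$$

The lower bound uses one fixed loss $\phi_s$. It is defined by $\phi_s(0)=\phi_s'(0)=0$ and

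$$\phi_s''(z)=1\quad(z\le0),\qquad \phi_s''(z)=1+\min(z,1)^{s-1}\quad(z>0).$$

This loss satisfies Assumption 3.1.

**Theorem 3.4.** *Let $B=bd$ with $b\ge1$, and let $\Lambda=b^2L^{21}$. If $\Lambda\le d\le n$, then for every $R\ge0$,*

$$\mathcal E_R(\phi_s)\ge\max\Big\{\frac{d}{\Lambda N},\ e_R\Big(\frac d\Lambda\Big)\Big\}.$$

Comparing exponents gives the exact number of rounds.

**Corollary 3.5.** *Fix $\alpha,\mu>0$ and put $\gamma=\max\{\alpha,\mu-1\}$. Let $d\to\infty$ with $n\asymp d^{1+\alpha}$, $m\asymp d^\mu$ and $CdL\le B\le d^{1+o(1)}$. The least $R$ for which $\mathcal E_R(\phi_s)\le d^{1+o(1)}/N$ is*

$$\Big\lceil\frac\mu\gamma\Big\rceil\quad\text{if }s=1,\qquad\qquad\Big\lceil\log_s\Big(1+\frac{(s-1)\mu}{(s-1)\alpha+\gamma}\Big)\Big\rceil\quad\text{if }s>1.$$

### 3.1 Sketch of Proof

Theorem 3.3 follows by iterating a one-round bound.

**Lemma 3.6.** *Under the conditions of Theorem 3.3, conditionally on the earlier rounds and with probability at least $1-2/L^2$,*

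$$\|\widehat w_r-w^*\|^2\le CL^4\frac dN+CL^3\frac d{n+m}\,\|\widehat w_{r-1}-w^*\|^{2s}.$$

For the lower bound we hide sign vectors $u_0,\dots,u_R$ in $w^*$. The observations that carry $u_l$ are modulated by a rapidly oscillating function of $u_{l-1}$. A worker that does not know $u_{l-1}$ can do little better than forward a few of them. Each round therefore uncovers only one vector.

**The instance.** Let $R\le L$ and $D=\lfloor d/(R+1)\rfloor$. Split $x$ into blocks $x^0,\dots,x^R$ of length $D$ and some leftover coordinates. Define

$$\beta_0^2=\frac{d}{b^2L^{10}n},\qquad \beta^2=\frac{d}{b^2L^{10}(n+m)},\qquad \tau_0=\frac{\beta_0}{L^5},\qquad \tau_l=\frac{\beta\,\tau_{l-1}^s}{L^5}.$$

Choose $\vartheta\in(0,\pi/4]$ with $\sin^2\vartheta=16L/D$. Put $\omega=\vartheta\sqrt D$, so that $4\sqrt L\le\omega\le7\sqrt L$. Let $\chi$ be the argument of $(1/L-\mathrm i\omega)^{-s-1}$.

We use the following reference laws. In each, the listed variables are independent and all other coordinates of $x$ vanish.

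- Under $\nu_0$, the block $x^0$ is uniform on $\{\pm1\}^D$ and $y$ is uniform on $\{\pm1\}$.
- Under $\nu_l$ with $l\ge1$, the blocks $x^{l-1}$ and $x^l$ are uniform on $\{\pm1\}^D$. The label is $y=\tau_{l-1}\eta$, where $\eta$ has density proportional to $e^{\eta/L}$ on $[-L^3,L]$.

For $u=(u_0,\dots,u_R)$ with $u_l\in\{\pm1\}^D$, write $\xi_l=\langle x^l,u_l\rangle/\sqrt D$ and

$$\zeta_0=y\operatorname{sgn}\xi_0,\qquad \zeta_l=\cos\big(\omega(\xi_{l-1}-\eta)-\chi\big)\operatorname{sgn}\xi_l\quad(l\ge1),$$

where $\operatorname{sgn}0=0$. Each $\zeta_l$ has mean zero under $\nu_l$. An observation of *level* $l$ has law $(1+a_l\zeta_l)\nu_l$, with amplitudes $a_l$ chosen below.

The distribution $P_u$ is a mixture. With probability $1/2$ it draws an observation from a uniformly chosen level. Otherwise it draws $x$ uniformly from $\{\pm1\}^d$ and sets $y=0$.

**Lemma 3.7.** *Suppose $R=0$ or $\tau_R\ge N^{-1/2}$. There are amplitudes not depending on $u$, with $|a_0|\le\beta_0$ and $|a_l|\le\beta$ for $l\ge1$, such that $P_u$ satisfies Assumption 3.2 and its minimizer for the loss $\phi_s$ is*

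$$w_u=D^{-1/2}(\tau_0u_0,\dots,\tau_Ru_R,0).$$

**Switching off levels.** Give machine $j$ a data set $X_j$ containing $n$ observations of every level. From these it can simulate $n$ draws from $P_u$ using independent coins.

Put $\Delta=D/(2000(R+1)^2)$. Let $M^l_i$ be the product of the factors $1+a_l\zeta_l$ over the first $i$ observations of level $l$, stopped when it first leaves $[2e^{-\Delta},e^\Delta/2]$. Then $e^{-\Delta}\le M_i^l\le e^\Delta$, and $M^l_n$ is a probability density with respect to $\nu_l^{\otimes n}$.

Let $Q_u^l$ be the law of one data set with density $\prod_{l'<l}M_n^{l'}$ with respect to $\bigotimes_{l'=0}^R\nu_{l'}^{\otimes n}$. It depends only on $u_0,\dots,u_{l-1}$. The law $Q_u:=Q_u^{R+1}$ is very close to the true law of a data set.

The main lemma says that switching on one level barely changes the probability of a given event, for all but exponentially few values of the preceding vector. Let $h=\lceil16(RB/D+1)\rceil$.

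**Lemma 3.8.** *Fix $1\le l\le R$, an event $A$, and all blocks of $u$ other than $u_{l-1}$. For all but a fraction $2e^{-D/16}$ of the values of $u_{l-1}$,*

$$|Q_u^{l+1}(A)-Q_u^l(A)|\le2h\beta\,Q_u^l(A)+2^{-RB}e^{-D}.\tag{3.1}$$

Under $\mathbb P^l$, let $u$ be uniform and let the data sets be independent with law $Q_u^l$ given $u$. Write $\mathbb P=\mathbb P^{R+1}$. For a deterministic protocol, let $\Pi_r$ consist of the master's data and all worker messages from the first $r$ rounds. Let $E_r$ be the event that the likelihood ratio of $(u,\Pi_r)$ under $\mathbb P$ against $\mathbb P^r$ is at most $e^{D/32}$.

**Lemma 3.9.** *For every deterministic protocol, $\mathbb P(E_R^c)\le e^{-D/256}$.*

Under $\mathbb P^R$, the vector $u_R$ is independent of the output. The master therefore misses a constant fraction of its signs and incurs squared error of order $\tau_R^2$.

## 4 Illustrative Examples

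### 4.1 Expectile Regression

The loss $\phi_1$ equals $z^2/2$ for $z\le0$ and $z^2$ for $z>0$. It is an asymmetric least squares loss (Newey and Powell, 1987), so both theorems apply to expectile regression.

With $n=d^{1.1}$ and $m=d$, Corollary 3.5 shows that ten rounds attain the centralized rate. Every nine-round protocol loses a polynomial factor.

Now let $m=n\asymp dL^{24}$ and $B=\lceil CdL\rceil$. The two theorems show that $\Theta(\log N/\log\log N)$ rounds are necessary and sufficient to come within a polylogarithmic factor of $d/N$.

### 4.2 Losses with a Bounded Third Derivative

For $s=2$ and $m\le n$, the recursion (1.2) gives $(d/n)^{2^{R+1}-1}$, up to a constant multiplying $d$. Geometric contraction gives only $(d/n)^{R+1}$.

In the first regime of Section 4.1, three rounds suffice for every loss satisfying Assumption 3.1 with $s=2$, and two do not suffice for $\phi_2$. In the second regime, the worst-case number of rounds is $(1+o(1))\log_2\log N$.

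## 5 Conclusion and Discussion

We have characterized the tradeoff between rounds and error for well-conditioned M-estimation with messages of nearly linear length. A round raises the squared error to the power $s$ and multiplies it by $d/(n+m)$, and no protocol does better in the worst case.

Some questions remain. Our bounds differ by polylogarithmic factors multiplying $d$, so they do not give the precise number of rounds when $n/d$ is constant. They also do not match for polynomially longer messages. Finally, the hard distributions are misspecified. Fewer rounds may suffice when the noise is independent of the covariates.

## A Appendix

### A.1 Proof of Lemma 3.6

*Finite precision.* Every machine first rounds its data toward zero to multiples of $N^{-3}$. The rounded distribution satisfies Assumption 3.2 with $1/3$ and $9$ in place of $1/2$ and $4$. For either distribution, $F$ is $\frac13$-strongly convex and $\|\nabla F(0)\|\le2\sqrt3$, so the minimizer has norm at most 11.

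Rounding changes the gradient at $w^*$ by at most $CdN^{-3}$. It therefore moves the minimizer by at most $CN^{-2}$, which our bounds absorb. We work with the rounded distribution, for which $\frac13I\preceq H\preceq6I$.

Workers round $\delta$ to the same grid, and send zero if $\|\delta\|>N$. A message then has $O(dL)$ bits. We show below that $\mathbb E\|\delta\|^2\le C$, so an overflow occurs in a given round with probability at most $C/N$. We analyze the vectors without this truncation and add that failure probability at the end.

*Workers.* Condition on $w=\widehat w_{r-1}$. Since $\|w\|\le11$, we have $\|\delta^*\|\le C$. Let $v_i$ be the value of $\delta-\delta^*$ after $i$ steps. Then

$$v_{i+1}=(I-H/6)v_i+\varsigma_i,$$

where $\varsigma_i$ has conditional mean zero. Because $\|x\|^2\le d$, its conditional second moment is at most $C(d/n_2)(1+\|v_i\|^2)$.

We have $\|I-H/6\|\le17/18$ and $d/n_2\le C/L^4$. It follows that

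$$\|\mathbb Ev_T\|\le CN^{-2},\qquad \mathbb E\|v_{i+1}\|^2\le\tfrac{17}{18}\mathbb E\|v_i\|^2+Cd/n_2 .$$

Thus $\mathbb E\|v_T\|^2\le Cd/n_2$. Averaging over the independent workers gives

$$\mathbb E\|\bar\delta-\delta^*\|^2\le CL^2d/N.\tag{A.1}$$

*Master.* Put $t=\|w-w^*\|$, $z=\langle x,w\rangle-y$ and $z^*=\langle x,w^*\rangle-y$. The gradient of the objective (2.2) at $w^*$ is the average $\bar G$ over $S$ of

$$G=x\big[\phi'(z^*)-\phi'(z)-\phi''(z)\langle x,\bar\delta\rangle\big]=x\big[\phi''(z)\langle x,w^*-w-\bar\delta\rangle+\mathrm{rem}\big].$$

By Assumption 3.1, $|\mathrm{rem}|\le|\langle x,w^*-w\rangle|^s$. The fourth moment bound then gives $\mathbb E\,\mathrm{rem}^2\le Ct^{2s}$.

The batch $S$ is independent of $\bar\delta$, and the first expression for $G$ shows that $\mathbb E[G\mid\bar\delta]=-H(\bar\delta-\delta^*)$. Substituting $\delta^*$ for $\bar\delta$ in both expressions yields $H(w^*-w-\delta^*)=-\mathbb E[x\,\mathrm{rem}]$. Hence $\|w^*-w-\delta^*\|\le Ct^s$. Using (A.1) and $|S|\ge(n+m)/(4L)\ge d$, we obtain

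$$\mathbb E\|\bar G\|^2\le C\,\mathbb E\|\bar\delta-\delta^*\|^2+\frac{Cd}{|S|}t^{2s}\le CL^2\frac dN+CL\frac d{n+m}t^{2s}.$$

By the matrix Chernoff bound (Tropp, 2012), the empirical second moment matrix on $S$ is at least $I/6$, except with probability $de^{-|S|/(24d)}$. On this event the objective (2.2) is $\frac16$-strongly convex, so $\|\widehat w_r-w^*\|\le6\|\bar G\|$. Markov's inequality at level $1/L^2$ completes the proof. □

### A.2 Proof of Theorem 3.3

Since $e_{\lfloor L\rfloor}(L^6d)\le3^{-\lfloor L\rfloor-1}\le1/N$, it suffices to treat $R\le L$. The last paragraph of Section A.1, applied to the initial batch, gives $\|\widehat w_0-w^*\|^2\le CL^3d/n$ with probability at least $1-2/L^2$.

Put $a=L^6d/N\le1$ and $e_r=e_r(L^6d)$. Suppose $\|\widehat w_{r-1}-w^*\|^2\le a+e_{r-1}$. Lemma 3.6 and the inequality $(a+e)^s\le2a+2e^s$ give

$$\|\widehat w_r-w^*\|^2\le\frac a4+\frac{L^6d}{4(n+m)}\,(2a+2e_{r-1}^s)\le a+e_r .$$

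The total failure probability is at most $2(R+1)/L^2\le1/3$. □

### A.3 Proof of Lemma 3.7

Write $\phi=\phi_s$. The labels are bounded by 1 because $\tau_0\le L^{-10}$. The component with $y=0$ gives $\mathbb Exx^\top\succeq I/2$. Every linear form of unit norm has fourth moment at most $3(1+\beta_0)\le4$. Thus Assumption 3.2 holds, and it remains to arrange that $\nabla F(w_u)=0$.

Let $z=\langle x,w_u\rangle-y=\sum_l\tau_l\xi_l-y$. The leftover coordinates of the gradient vanish by symmetry. Within block $l$, the products $x^l_iu_{l,i}$ are exchangeable. Block $l$ of the gradient therefore equals $\lambda_lu_l/\sqrt D$, where $\lambda_l=\mathbb E[\phi'(z)\xi_l]$ does not depend on $u$. Write

$$\lambda_l=\frac{a_lk_l}{2(R+1)}+J_l,\qquad k_l=\mathbb E_{\nu_l}[\phi'(z)\xi_l\zeta_l].$$

The term $J_l$ collects the untilted expectations and, if $l<R$, the tilt of level $l+1$.

*Bounding $J_l$.* Under an untilted law, $\xi_l$ is centered and independent of $z-\tau_l\xi_l$. Since $\phi'$ is 2-Lipschitz, each untilted expectation is at most $2\tau_l$ in absolute value. Under $\nu_{l+1}$ we have $\mathbb Ez^2\le CL^2\tau_l^2$, so that tilt contributes at most $C|a_{l+1}|L\tau_l$. Hence $J_l$ involves no amplitude other than $a_{l+1}$, and $|J_l|\le C\tau_l$ whenever $|a_{l+1}|\le\beta$.

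*Bounding $k_l$.* Since $\mathbb E\xi_l^2=1$ and $\mathbb E\xi_l^4\le3$, we have $\mathbb E|\xi_l|\ge1/2$. As $\phi''\ge1$,

$$k_0=\tfrac12\mathbb E\big[(\phi'(\tau_0\xi_0-1)-\phi'(\tau_0\xi_0+1))\,|\xi_0|\big]\le-\tfrac12 .$$

For $l\ge1$, put $\tau=\tau_{l-1}$, $\xi=\xi_{l-1}$ and $v=\xi-\eta$, so that $z=\tau v+\tau_l\xi_l$. Write $\phi'(z)=z+\varphi(z)$, where $\varphi(z)=z_+^s/s$ for $z\le1$. Then

$$k_l=\mathbb E\big[(z+\varphi(z))\cos(\omega v-\chi)\,|\xi_l|\big].$$

Consider first the linear part. We have

$$\mathbb Ee^{\mathrm i\omega\xi}=\cos^D\vartheta\le N^{-8},\qquad |\mathbb E\,\xi e^{\mathrm i\omega\xi}|=\sqrt D\sin\vartheta\cos^{D-1}\vartheta\le CLN^{-8}.$$

Also $\mathbb E\,\xi_l|\xi_l|=0$. The linear part therefore has absolute value at most $CL\tau N^{-8}$. This is at most $\tau^sN^{-7}$, because $\tau\ge N^{-1/2}$.

Next, $|\varphi(z)-\varphi(z')|\le|z-z'|\max(|z|,|z'|)^{s-1}$. Replacing $\varphi(z)$ by $\varphi(\tau v)$ thus changes $k_l$ by at most $CL\tau_l\tau^{s-1}\le C\tau^s/L^4$.

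Finally, the density of $\eta$ is $(c_0/L)e^{\eta/L}$ with $c_0\in[1/3,1/2]$. Conditionally on a value of $\xi$ with $|\xi|\le L$, we have $\tau v\le1$, and

$$\begin{aligned}
\mathbb E[\varphi(\tau v)e^{\mathrm i\omega v}\mid\xi]&=\frac{c_0\tau^se^{\xi/L}}{sL}\int_0^{\xi+L^3}v^se^{-(1/L-\mathrm i\omega)v}\,dv\\
&=\frac{c_0\tau^se^{\xi/L}}{sL}\left[\frac{\Gamma(s+1)}{(1/L-\mathrm i\omega)^{s+1}}+O(N^{-7})\right].
\end{aligned}$$

The event $|\xi|>L$ has probability at most $2e^{-L^2/2}$ and contributes $O(\tau^sN^{-7})$. By the choice of $\chi$ and the bound $\omega\le7\sqrt L$,

$$\mathbb E[\varphi(\tau v)\cos(\omega v-\chi)]\ge c\tau^sL^{-5/2}.$$

Combining these estimates gives $k_l\ge\tau_{l-1}^s/L^3$.

*Choosing the amplitudes.* For $l=R,R-1,\dots,0$ in turn, set $a_l=-2(R+1)J_l/k_l$. For $l\ge1$ this gives $|a_l|\le CL^4\tau_l/\tau_{l-1}^s\le\beta$. It also gives $|a_0|\le CL\tau_0\le\beta_0$. All the $\lambda_l$ now vanish, and strong convexity shows that $w_u$ is the minimizer. □

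### A.4 Proof of Lemma 3.8

We first record consequences of $b^2L^{21}\le d\le n$ and $R\le L$:

$$\Delta\ge L^{17},\qquad n\beta_0^2\le\frac\Delta2,\qquad \beta\ge\frac1N,\qquad h\le CL^2b .$$

With $\varepsilon:=6Rh\beta$, these imply

$$\varepsilon\le\frac16,\qquad 18mR\varepsilon^2\le\frac D{128}.\tag{A.2}$$

We use the following inequality of Beckner (1975), which is his two-point inequality together with its tensorization. Let $1<p\le2$ and $1/p+1/q=1$. Give $\{\pm1\}^D$ the uniform probability measure. For every function $f$ on this cube,

$$\Big\|\,a\mapsto\mathbb E_v\Big[f(v)\prod_{i=1}^D\big(1+\mathrm i\sqrt{p-1}\,a_iv_i\big)\Big]\Big\|_q\le\|f\|_p .$$

Take $p=1/\cos^2\vartheta$, so that $q=1/\sin^2\vartheta=D/(16L)$. The product then equals $e^{\mathrm i\vartheta\langle a,v\rangle}/\cos^D\vartheta$. We have $(\cos\vartheta)^{Dq}\le e^{-D/2}$ and $\|f\|_p^q\le\|f\|_\infty\|f\|_1^{q-1}$. Therefore

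$$\mathbb E_a\big|\mathbb E_vf(v)e^{\mathrm i\vartheta\langle a,v\rangle}\big|^q\le e^{-D/2}\|f\|_\infty\|f\|_1^{q-1}.\tag{A.3}$$

Write $v$ for $u_{l-1}$. Let $U\subseteq\{\pm1\}^D$ have density $\rho_U\ge e^{-D/16}$, and define

$$Z_i=\mathbb E_{v\sim U}\big[M_n^{l-1}M_i^l\big]\in[e^{-2\Delta},e^{2\Delta}].$$

We work under $Q_u^{l-1}$, which does not depend on $v$. Under this law the observations of level $l$ are independent draws from $\nu_l$, and

$$\mathbb E_{v\sim U}Q_u^l(A)=\mathbb E[1_AZ_0],\qquad\mathbb E_{v\sim U}Q_u^{l+1}(A)=\mathbb E[1_AZ_n].$$

Let

$$f_i(v)=\rho_U^{-1}1_U(v)\,M_n^{l-1}M_{i-1}^l\,1\{M^l\text{ has not stopped by step }i-1\}.$$

Then $\|f_i\|_1\le Z_{i-1}$ and $\|f_i\|_\infty\le e^{2\Delta+D/16}$.

Let $x_i^{l-1}$ be block $l-1$ of the $i$-th observation of level $l$. It is uniform and independent of the lower levels and of the earlier observations of level $l$, which determine $f_i$ and $Z_{i-1}$. The form of $\zeta_l$ gives

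$$|Z_i-Z_{i-1}|\le\beta\,\big|\mathbb E_vf_i(v)e^{\mathrm i\vartheta\langle x_i^{l-1},v\rangle}\big|\le\beta Z_{i-1}.$$

Call step $i$ *exceptional* if $|Z_i-Z_{i-1}|>\beta Z_{i-1}/n$. By (A.3) and Markov's inequality, the conditional probability of an exceptional step is at most

$$n^qe^{-D/2}\,\|f_i\|_\infty/Z_{i-1}\le e^{D/16-D/2+D/16+4\Delta}\le e^{-D/4}.$$

The probability of $h$ or more exceptional steps is thus at most $n^he^{-hD/4}\le e^{-hD/8}$.

With fewer than $h$ exceptional steps, $1-h\beta\le Z_n/Z_0\le e^{h\beta}$, and so $|Z_n-Z_0|\le2h\beta Z_0$. In every case $|Z_n-Z_0|\le e^{2\Delta}$. Since $e^{2\Delta-hD/8}\le2^{-RB}e^{-D}$, we obtain

$$\big|\mathbb E_{v\sim U}[Q_u^{l+1}(A)-Q_u^l(A)]\big|\le2h\beta\,\mathbb E_{v\sim U}Q_u^l(A)+2^{-RB}e^{-D}.$$

Let $U$ be the set of $v$ that violate (3.1) with a positive difference. If its density were at least $e^{-D/16}$, it would contradict the last display. The same holds for negative differences. □

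### A.5 Proof of Lemma 3.9

Put $K=e^{(R+1)\Delta}$. The density of any $Q_u^l$ with respect to $Q_u$ lies in $[1/K,K]$. In particular, $E_0$ always holds.

The message of worker $j$ in round $r$ is a function of $(\Pi_{r-1},X_j)$. Let $A_{j,r}$ be the set of data sets on which this worker would send its first $r$ messages, given the transcripts preceding them. Let $A_{j,0}$ be the whole space. The set $A_{j,r}$ is determined by $(\Pi_{r-1},X_j)$. Conditionally on $(u,\Pi_r)$, the workers' data sets are independent, each restricted to its set $A_{j,r}$.

Call $A_{j,r}$ *regular* if $Q_u(A_{j,r})\ge2^{-RB}e^{-D/2}$ and (3.1) holds for this set at every level $l\in\{r,\dots,R\}$. For a regular set, the additive term in (3.1) is at most $Ke^{-D/2}Q_u^l(A_{j,r})\le\beta Q_u^l(A_{j,r})$. Consecutive ratios then lie within $3h\beta$ of 1. Multiplying them gives

$$\left|\frac{Q_u^l(A_{j,r})}{Q_u(A_{j,r})}-1\right|\le\varepsilon\qquad(r\le l\le R).\tag{A.4}$$

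Let $p_r=\mathbb P(E_r^c)$. Let $g_r$ be the $\mathbb P$-probability that some $A_{j,r'}$ with $1\le r'\le r$ is not regular. We have $p_0=g_0=0$.

*Step 1: bounding $g_r$.* Fix $u$ and all data sets other than $X_j$. As $X_j$ varies, $A_{j,r}$ ranges over at most $2^{rB}$ sets, and it always contains $X_j$. The first regularity condition therefore fails with probability at most $e^{-D/2}$.

Fix $l\ge r$. Under $\mathbb P^{r-1}$, the block $u_{l-1}$ is independent of all data and all other blocks. By Lemma 3.8, inequality (3.1) fails for $A_{j,r}$ with $\mathbb P^{r-1}$-probability at most $2e^{-D/16}$.

This failure is determined by $(u,\Pi_{r-1},X_j)$. On $E_{r-1}$, the likelihood ratio of this triple under $\mathbb P$ against $\mathbb P^{r-1}$ is at most $e^{D/32}K^2$. A union bound gives

$$g_r\le g_{r-1}+p_{r-1}+me^{-D/2}+2mRK^2e^{-D/32}.\tag{A.5}$$

*Step 2: bounding $p_r$.* List the messages of the first $r$ rounds by round and then by worker. There are at most $mR$ of them. Let $\mathcal F_k$ be generated by $u$, $X_1$ and the first $k$ messages. If message $k$ is sent by worker $j$ in round $r'$, put

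$$\rho_k=\frac{Q_u^r(A_{j,r'})/Q_u^r(A_{j,r'-1})}{Q_u(A_{j,r'})/Q_u(A_{j,r'-1})}.$$

This is the ratio of the conditional probabilities of that message under $\mathbb P^r$ and $\mathbb P$. Under $\mathbb P$ we thus have $\mathbb E[\rho_k\mid\mathcal F_{k-1}]=1$, and always $\rho_k\le K^2$. The likelihood ratio that defines $E_r$ is at most $K\prod_k\rho_k^{-1}$.

If all sets up to round $r$ are regular, (A.4) gives $|\rho_k-1|\le3\varepsilon$ for every $k$. Let $\tilde\rho_k$ be $\rho_k$ clipped to $[1-3\varepsilon,1+3\varepsilon]$, and let

$$c_k=\mathbb E\big[\rho_k1\{\rho_k>1+3\varepsilon\}\mid\mathcal F_{k-1}\big].$$

Then $\mathbb E[\tilde\rho_k\mid\mathcal F_{k-1}]\ge1-c_k$ and $\mathbb E\sum_kc_k\le mRK^2g_r$. For $t\ge1/2$ we have $1/t\le1-(t-1)+2(t-1)^2$. Hence

$$\mathbb E[\tilde\rho_k^{-1}\mid\mathcal F_{k-1}]\le1+c_k+18\varepsilon^2 .$$

The partial products of $\tilde\rho_k^{-1}e^{-c_k-18\varepsilon^2}$ therefore form a nonnegative supermartingale starting at 1. Apply Markov's inequality to its final value and to $\sum_kc_k$. Outside an event of probability at most $g_r+e^{-D/128}+mRK^2g_r$,

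$$\log\Big(K\prod_k\rho_k^{-1}\Big)\le\log K+\frac D{128}+1+18mR\varepsilon^2\le\frac D{32},$$

where we used (A.2). Consequently

$$p_r\le(1+mRK^2)g_r+e^{-D/128}.\tag{A.6}$$

*Conclusion.* Since $K\ge e^{L^{17}}$, (A.5) and (A.6) show that $\max\{p_r,g_r,e^{-D/128}\}$ grows by a factor of at most $K^5$ per round. Finally, $K^{5R}\le e^{D/400}$, so $p_R\le e^{-D/256}$. □

### A.6 Proof of Theorem 3.4

Suppose first that $R\le L$ and that Lemma 3.7 applies. Draw $u$ uniformly. By conditioning on all coins, it suffices to consider deterministic protocols.

We first bound the effect of stopping. Under the true law of a level, the unstopped likelihood ratio is a submartingale with final mean at most $e^{n\beta_0^2}\le e^{\Delta/2}$. Its reciprocal is a martingale with mean 1. By Doob's inequality, stopping occurs with probability at most $4e^{-\Delta/2}$. The true joint law of $u$ and the data is therefore within $4m(R+1)e^{-\Delta/2}$ of $\mathbb P$ in total variation.

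If $\|\widehat w-w_u\|^2\le\tau_R^2/4$, then the signs of block $R$ of $\widehat w$ differ from $u_R$ in at most $D/4$ positions. Under $\mathbb P^R$ this has probability at most $e^{-D/8}$, by Hoeffding's inequality. The output is a function of $\Pi_R$, so Lemma 3.9 bounds the true probability by

$$e^{D/32-D/8}+e^{-D/256}+4m(R+1)e^{-\Delta/2}<\tfrac13 .$$

It follows that

$$\mathcal E_R(\phi_s)\ge\frac{\tau_R^2}4=\frac14\,e_R\Big(\frac d{b^2L^{20}}\Big)\ge e_R\Big(\frac d\Lambda\Big).\tag{A.7}$$

Apply (A.7) with zero rounds to a single machine holding all $N$ observations. Such a machine can simulate any protocol, so $\mathcal E_R(\phi_s)\ge d/(\Lambda N)$ for every $R$.

It remains to treat the case $e_R(d/\Lambda)>d/(\Lambda N)$. Here $\tau_R^2\ge e_R(d/\Lambda)\ge1/N$. Moreover, $e_R(d/\Lambda)\le\Lambda^{-R-1}$ forces $R\le L$. Lemma 3.7 therefore applies, and (A.7) completes the proof. □

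### A.7 Proof of Corollary 3.5

For fixed $R$, the two theorems give $\mathcal E_R(\phi_s)=d^{-\min\{\alpha+\mu,\,\sigma_R\}+o(1)}$, where

$$\sigma_R=s^R\alpha+\gamma\sum_{i=0}^{R-1}s^i .$$

The centralized exponent is attained exactly when $\sigma_R\ge\alpha+\mu$. Solving for $R$ gives the stated formulas. □

## References

- N. Agarwal, B. Bullins and E. Hazan. Second-order stochastic optimization for machine learning in linear time. *JMLR*, 2017.
- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NIPS*, 2015.
- W. Beckner. Inequalities in Fourier analysis. *Annals of Mathematics*, 102:159–182, 1975.
- M. Braverman, A. Garg, T. Ma, H. Nguyen and D. Woodruff. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*, 2016.
- B. Bullins, K. K. Patel, O. Shamir, N. Srebro and B. Woodworth. A stochastic Newton algorithm for distributed convex optimization. *NeurIPS*, 2021.
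- C. Dwork, G. Rothblum and S. Vadhan. Boosting and differential privacy. *FOCS*, 2010.
- S. Garg, R. Raz and A. Tal. Extractor-based time-space lower bounds for learning. *STOC*, 2018.
- D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf. Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*, 2007.
- M. I. Jordan, J. D. Lee and Y. Yang. Communication-efficient distributed statistical inference. *JASA*, 2019.
- W. Newey and J. Powell. Asymmetric least squares estimation and testing. *Econometrica*, 1987.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.
- S. Salehkaleybar, A. Sharifnassab and S. J. Golestani. One-shot federated learning: theoretical limits and algorithms to achieve them. *JMLR*, 2021.
- O. Shamir. Distribution-specific hardness of learning neural networks. *JMLR*, 2018.
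- O. Shamir and N. Srebro. Distributed stochastic optimization and learning. *Allerton*, 2014.
- O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.
- J. Wang, M. Kolar, N. Srebro and T. Zhang. Efficient distributed learning with sparsity. *ICML*, 2017.
- B. Woodworth, B. Bullins, O. Shamir and N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. *COLT*, 2021.
- Y. Zhang, J. Duchi, M. I. Jordan and M. Wainwright. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. *NIPS*, 2013a.
- Y. Zhang, J. Duchi and M. Wainwright. Communication-efficient algorithms for statistical optimization. *JMLR*, 2013b.
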